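# Restarting and the Reproducibility of the Gram-Schmidt QR Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an $m\times n$ matrix $A$ ($m\ge n$) is nearly rank deficient, rounding errors decide which factor $Q$ a stable QR algorithm returns. It is shown that they can be confined to $n+1$ choices, and not to fewer. Let the columns of $A$ have length at most one, and let $R$ have nonnegative diagonal. Every algorithm whose column residuals and loss of orthogonality are at most $1/10$ has $n+1$ arbitrarily close inputs whose factors $Q$ are pairwise at least $1/(8n)$ apart. Conversely, an $O(mn^2)$ algorithm with prescribed residual $\epsilon\le 1/10$ is given. Under data and rounding errors of size $\delta\le\epsilon/(2000n^3)$, its $Q$ lies within $500n^3\delta/\epsilon$ of one of $n+1$ matrices which do not depend on the errors. For $n\ge2$ and $m>2(n+1)^3$, no process which appends one column at a time satisfies a bound of this form for all small $\epsilon$, whatever its rule for restarting.

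## 1. Introduction

The Gram-Schmidt process factors a real $m\times n$ matrix $A$ ($m\ge n$) as $QR$, where $Q$ is $m\times n$ with orthonormal columns and $R$ is upper triangular. If a column of $A$ depends on its predecessors, the data do not determine the next column of $Q$. Daniel, Gragg, Kaufman and Stewart [4] supply it in two ways. They reorthogonalize until the rounding errors themselves furnish a direction, and if this fails they restart from an axis vector. The residual and the loss of orthogonality are then small, but two runs on data which differ in the last place may return entirely different factors.

We ask how much of this freedom can be taken away from the rounding errors. One might hope that a better rule for restarting would determine $Q$, at the price of a somewhat larger residual. We find that every stable method must leave at least $n+1$ alternatives (Theorem 5.1). This number can be attained in floating point arithmetic, for all $m\ge n$ and with no assumption on the rank or condition of $A$ (Theorem 4.1). For sufficiently tall matrices, however, the accuracy of Theorem 4.1 is beyond any rule for restarting: the first column of $Q$ must be allowed to depend on later columns of $A$ (Theorem 6.1).

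Error analyses such as [4] and [8] bound residuals and orthogonality. The perturbation bounds for $Q$ in [13] and [14] contain the condition number, and say nothing when the rank is deficient. That orthogonal factors cannot always be chosen continuously is known for null space bases [1], [3] and for canonical forms under the orthogonal group [7]. Ziegler [18] showed that $n$-fold discrete advice is needed to compute a null vector of a singular matrix of order $n$; his result concerns exact solutions. Counting the possible outputs of an algorithm is the idea of list replicability [5]. The general device in that subject is to round the data by a suitable partition of space [16], and for our problem it leaves $mn+1$ alternatives. We know of no earlier lower bound for stable QR factorization which grows with $n$.

Our algorithm perturbs $A$ before factoring it. Perturbations which improve conditioning are familiar, both random [10] and deterministic [2]. Here we need a family of only $n+1$ of them, each varying moderately with $A$. The bound $n+1$ from below rests on a product of differential forms. Such products of cohomology classes were used by Smale [12] to count the branches of an algorithm, and by Dranishnikov and Jauhari [6] to count unordered alternatives. Our argument is a quantitative relative of the latter which assumes no continuity.

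Section 2 explains informally why the obvious remedies fail. The algorithm is described in Section 3 and its errors are analyzed in Section 4. Sections 5 and 6 contain the lower bounds.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_c$ for the greatest length of a column of $X$. The data are scaled to lie in

$$\mathcal D\equiv\{A\in\mathbf R^{m\times n}:\|A\|_c\le1\},$$

and all errors are measured on this scale. An *$\epsilon$-factorization* of $A$ is a pair $(Q,R)$, with $R$ upper triangular and $r_{jj}\ge0$, such that

$$\|A-QR\|_c\le\epsilon,\qquad\|Q^TQ-I\|\le\epsilon.$$

An *$\epsilon$-method* is any function which assigns an $\epsilon$-factorization $(Q(A),R(A))$ to every $A\in\mathcal D$. The *Gram-Schmidt factor* of a matrix of full column rank is its exact $Q$, normalized by $r_{jj}>0$.

## 2. The Gram-Schmidt Process, With Restarting

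Consider first a single column $a$. The vector $a/\|a\|$ takes every direction in every neighborhood of $a=0$. Suppose instead that we normalize $a\pm\mu e_1$, using the sign of the first element of $a$. The residual is $\mu$, and the vector being normalized has length at least $\mu$. Errors of size $\delta\ll\mu$ may change the sign, but otherwise they move the result by only $O(\delta/\mu)$. Thus two alternatives remain.

For several columns it is natural to try raising the threshold $\sigma$ of [4], restarting whenever the distance $\rho$ from a column to the span of its predecessors is at most $\sigma$ times its length. But let $m>n$, $\sigma<1/2$, and

$$a_1=\sigma e_1+\tau e_m,\qquad a_j=\tfrac12e_{j-1}+\sigma e_j\quad(2\le j\le n).$$

In exact arithmetic no restart occurs. When $\tau=0$ the range is spanned by $e_1,\dots,e_n$. In general it is orthogonal to

$$e_m+2\tau\sum_{j=1}^n(-2\sigma)^{-j}e_j.$$

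Hence the perturbation $\tau=(2\sigma)^n/2$ already turns the range through at least $45^\circ$.

A second possibility is to add a small multiple of the identity to the leading square block $C$ of $A$. Since $C$ has only $n$ eigenvalues, one of any $n+1$ shifts produces full rank. This gives the right count, but it is useless in finite precision. If $C$ is a nilpotent Jordan block, the least singular value of $C+\lambda I$ is at most $|\lambda|^n$.

No such difficulty arises in shifting a symmetric matrix. We shall therefore perturb $C$ so that its conditioning is governed by a shifted symmetric matrix.

## 3. The Factorization Algorithm

Let $0<\epsilon\le1/10$, and put

$$\mu\equiv\epsilon/(5n),\qquad\lambda_i\equiv-1+2i/n\quad(i=0,1,\dots,n).$$

Let $C$ consist of the first $n$ rows of $A$.

*Step 1.* Compute the QR factorization

$$\begin{pmatrix}C^T\\ \mu I\end{pmatrix}=\begin{pmatrix}U\\ V\end{pmatrix}S,\qquad U^TU+V^TV=I,$$

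where $S$ has positive diagonal. The matrix on the left has full rank, and $\|S^{-1}\|\le1/\mu$.

*Step 2.* Choose $\lambda=\lambda_i$ to maximize the least singular value of

$$M\equiv U+U^T+\lambda I.$$

The $n+1$ open intervals of radius $1/n$ about the $\lambda_i$ are disjoint, so one of them contains no eigenvalue of $-(U+U^T)$. Hence $\sigma_{\min}(M)\ge1/n$.

*Step 3.* Solve $FK=N$ for $F$, where

$$K\equiv U^2+\lambda U+I,\qquad N\equiv V(U+\lambda I).$$

*Step 4.* Compute and return the QR factorization of

$$B\equiv A+\mu\begin{pmatrix}F\\0\end{pmatrix}.$$

The first three steps take $O(n^3)$ operations and do not involve $m$. The last is an ordinary factorization, costing $O(mn^2)$.

The form of $F$ was suggested by the characteristic function of a contraction [15]. The choice in Step 2 recalls Singhof's covering of the unitary group by sets which each omit one eigenvalue [11]. All that we need is contained in the following lemma.

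**LEMMA 3.1 (ON THE CORRECTION).** *Let $U^TU+V^TV=I$ and $|\lambda|\le1$, and form $M$, $K$ and $N$ as above. Then*

$$U^TK+V^TN=M.\tag{3.1}$$

*If $\sigma_{\min}(M)\ge\gamma>0$, then $K$ is nonsingular and*

$$\|K^{-1}\|\le6/\gamma^2,\qquad\|NK^{-1}\|\le4/\gamma.$$

*Proof.* The left side of (3.1) is $(U^TU+V^TV)(U+\lambda I)+U^T=M$.

Put $\psi(a,b)\equiv\|a\|^2+\lambda a^Tb+\|b\|^2$, so that $\psi(a,b)=\psi(Ua,Ub)+\psi(Va,Vb)$. For any $x$,

$$\psi(Vx,VUx)=\psi(x,Ux)-\psi(Ux,U^2x)=(x-U^2x)^TKx\le2\|x\|\,\|Kx\|.$$

Since $VUx=Nx-\lambda Vx$, we also have

$$\psi(Vx,VUx)=\|Vx\|^2-\lambda(Vx)^TNx+\|Nx\|^2\ge\tfrac34\|Nx\|^2.$$

Thus $\|Nx\|^2\le\frac83\|x\|\,\|Kx\|$. Now $\|(U^T,V^T)\|=1$ and $\|K\|\le3$, so (3.1) gives

$$\gamma^2\|x\|^2\le\|Kx\|^2+\|Nx\|^2\le6\|x\|\,\|Kx\|.$$

This is the first bound. Substituting it in the inequality for $\|Nx\|^2$ gives $\|Nx\|^2\le16\|Kx\|^2/\gamma^2$, which is the second. ∎

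Step 1 gives $C=S^TU^T$ and $\mu I=S^TV^T$. By (3.1), the leading block of $B$ is therefore

$$B_1\equiv C+\mu F=S^TMK^{-1}.\tag{3.2}$$

In exact arithmetic it follows that

$$\|B-A\|\le4n\mu,\qquad\sigma_{\min}(B)\ge\mu/(3n).$$

In particular, Step 4 has no need to restart.

For every $i$ such that $U+U^T+\lambda_iI$ is nonsingular, whether or not Step 2 would select it, we define $Q_i(A)$ to be the Gram-Schmidt factor of the matrix $B$ formed exactly with $\lambda=\lambda_i$. There are at most $n+1$ of these matrices, and they depend only on $A$ and $\epsilon$.

The correction depends only on the first $n$ rows. Other rows may thus be inserted or deleted in $O(mn)$ operations by applying the algorithms of [4] to $B$, and the lower bound on $\sigma_{\min}(B)$ persists.

## 4. Error Analysis of the Algorithm

We need a perturbation bound of a standard kind [13], [14], and include its short proof.

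**LEMMA 4.1 (ON PERTURBATION OF $Q$).** *Let $X=QR$ have full column rank, with Gram-Schmidt factor $Q$, and let $\|ER^{-1}\|_F\le\zeta<1$. Then $X+E$ has full column rank, and its Gram-Schmidt factor $\tilde Q$ satisfies*

$$\|\tilde Q-Q\|_F\le\sqrt2\,\zeta/(1-\zeta).$$

*Proof.* For $0\le t\le1$ factor $Q+tER^{-1}=Q_tR_t$. Then $\|R_t^{-1}\|\le1/(1-\zeta)$, and $Q_t$ runs from $Q$ to $\tilde Q$. Differentiation gives

$$Y\equiv ER^{-1}R_t^{-1}=\dot Q_t+Q_t\dot R_tR_t^{-1}.$$

So $\dot Q_t$ and $Y$ have the same component orthogonal to the range of $Q_t$. Moreover, the skew matrix $Q_t^T\dot Q_t$ has the same strictly lower triangle as $Q_t^TY$. Hence $\|\dot Q_t\|_F\le\sqrt2\|Y\|_F$, and the result follows by integration. ∎

Computed quantities will carry a circumflex. Call $(\hat Q,\hat R)$ a *$\delta$-accurate* factorization of $X$ if $\hat R$ is upper triangular with nonnegative diagonal and some $\tilde Q$ with orthonormal columns satisfies

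$$\|\hat Q-\tilde Q\|_F\le\delta,\qquad\|X-\tilde Q\hat R\|_F\le\delta.$$

We make four assumptions on the errors.

a. The algorithm receives $\hat A$, with $\|\hat A-A\|_F\le\delta$.

b. Steps 1 and 4 produce $\delta$-accurate factorizations of $\binom{\hat C^T}{\mu I}$ and $\hat A+\mu\binom{\hat F}{0}$. We denote the associated orthonormal matrices by $\binom{\tilde U}{\tilde V}$ and $\tilde Q$. The matrices $\tilde M,\tilde K,\tilde N$ are formed exactly from $\tilde U$, $\tilde V$ and the selected $\lambda_i$.

c. The selection in Step 2 satisfies $\sigma_{\min}(\tilde M)\ge1/n-\delta$.

d. The solution in Step 3 satisfies $\|\hat F\tilde K-\tilde N\|_F\le\delta(1+\|\hat F\|)$.

None of these involves a condition number. Barring underflow, b, c and d hold with $\delta$ equal to the machine unit times a polynomial in $m$ and $n$. For b this is the backward error bound for Householder factorization, and for d it is the bound for solving linear systems by that factorization [9, Section 19.3]. For c it follows from the absolute accuracy of computed eigenvalues of a symmetric matrix [17]. Any other implementation satisfying the assumptions may be used.

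**THEOREM 4.1.** *Let $A\in\mathcal D$, $0<\epsilon\le1/10$ and $\delta\le\epsilon/(2000n^3)$, and suppose a–d hold. Let $i$ be the index selected in Step 2. Then*

1. *$(\hat Q,\hat R)$ is an $\epsilon$-factorization of $A$, and in fact $\|\hat Q^T\hat Q-I\|\le3\delta$;*
2. *$Q_i(A)$ is defined, and $\|\hat Q-Q_i(A)\|_F\le500n^3\delta/\epsilon$.*

*Proof.* The hypotheses say that $\mu\le1/(50n)$ and $\delta\le\mu/(400n^2)$. By c we have $\sigma_{\min}(\tilde M)\ge0.99/n$. Lemma 3.1 and d then give

$$\|\hat F\|\le4.05n+6.2n^2\delta(1+\|\hat F\|),$$

so $\|\hat F\|\le4.1n$. By a and b,

$$\tilde Q\hat R=A+\mu\begin{pmatrix}\hat F\\0\end{pmatrix}+E_0,\qquad\|E_0\|_F\le2\delta.\tag{4.1}$$

Hence $\|A-\tilde Q\hat R\|_c\le4.2n\mu$ and $\|\hat R\|_c\le1.1$, and so

$$\|A-\hat Q\hat R\|_c\le4.2n\mu+1.1\delta\le\epsilon.$$

Also $\|\hat Q^T\hat Q-I\|\le2\delta+\delta^2$. This proves the first assertion.

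Now let unmarked matrices be formed exactly from $A$ and $\lambda_i$. Lemma 4.1, applied to Step 1 with $\zeta=2\delta/\mu\le1/200$, shows that

$$\|\tilde U-U\|_F\le3\delta/\mu,\qquad\|\tilde V-V\|_F\le3\delta/\mu.$$

Consequently

$$\sigma_{\min}(M)\ge0.97/n,\qquad\|\tilde K-K\|_F\le9\delta/\mu,\qquad\|\tilde N-N\|_F\le9\delta/\mu.$$

Thus $Q_i(A)$ is defined, and the residual $Z\equiv\hat FK-N$ satisfies

$$\|Z\|_F\le(\delta+9\delta/\mu)(1+4.1n)\le47n\delta/\mu.$$

The error $\hat F-F=ZK^{-1}$ contains the large factor $K^{-1}$. By (3.2), however, this factor cancels in the product which matters:

$$(\hat F-F)B_1^{-1}=ZM^{-1}S^{-T}.$$

Write (4.1) as $\tilde Q\hat R=B+E$, and let $B=Q_i(A)R$. Since $B_1R^{-1}$ is a block of $Q_i(A)$, its norm is at most one. Therefore

$$\begin{aligned}\|ER^{-1}\|_F&\le\|EB_1^{-1}\|_F\le\mu\|ZM^{-1}S^{-T}\|_F+2\delta\|KM^{-1}S^{-T}\|\\&\le49n^2\delta/\mu+7n\delta/\mu\le56n^2\delta/\mu\le0.14.\end{aligned}$$

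Lemma 4.1 gives $\|\tilde Q-Q_i(A)\|_F\le93n^2\delta/\mu$. Adding $\|\hat Q-\tilde Q\|_F\le\delta$ and using $\mu=\epsilon/(5n)$ completes the proof. ∎

Thus among any $n+2$ runs satisfying a–d, perhaps made on different machines with differently rounded data, two return factors which agree to within $1000n^3\delta/\epsilon$.

## 5. The Necessity of $n+1$ Alternatives

The following lemma concerns arbitrary functions. The set $\Gamma$ is included so that changes of sign can be disregarded.

**LEMMA 5.1 (ON SEPARATED VALUES).** *Let $\Gamma=\{1\}$ or $\Gamma=\{1,-1\}$. Let $G:\mathcal D\to\mathbf R^{m\times n}$ be any function whose columns satisfy*

$$0.9\le\|g_j(A)\|\le1.1,\qquad s\,g_j(A)^Ta_j\ge-1/4\quad(s\in\Gamma).$$

*Then for every $\kappa>0$ there are $A_0,\dots,A_n\in\mathcal D$ such that*

$$\|A_i-A_k\|_c<\kappa,\qquad\|G(A_i)-sG(A_k)\|_c\ge\frac1{8n}\qquad(i\ne k,\ s\in\Gamma).$$

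*Proof.* Suppose the conclusion fails for some $\kappa$, which we may take to be at most $1/4$. We first replace $G$ by smooth local branches, and then evaluate an integral in two ways.

a. *The branches.* Choose a finite set $\mathcal N\subset\mathcal D$ such that the open sets

$$\mathcal O_X\equiv\{A:\|A-X\|_c<\kappa/4\}\qquad(X\in\mathcal N)$$

cover $\mathcal D$, and fix an ordering of $\mathcal N$. Call $X$ and $X'$ *adjacent* if $\|G(X)-sG(X')\|_c<1/(8n)$ for some $s\in\Gamma$. Call a subset $\Sigma\subset\mathcal N$ *small* if its diameter is less than $\kappa$.

By supposition, a small set contains no $n+1$ pairwise nonadjacent points. Its adjacency graph therefore has at most $n$ components. A shortest path in this graph has at most $2n-1$ edges, since its alternate vertices are pairwise nonadjacent.

For $X$ in a small set $\Sigma$, let $X^*$ be the first point of the component containing $X$. By the bound on paths, $\|sG(X^*)-G(X)\|_c<1/4$ for some $s\in\Gamma$. This $s$ is unique because $\|G(X^*)\|_c\ge0.9$. Put $Y(\Sigma,X)\equiv sG(X^*)$.

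Choose smooth functions $\theta_X$ with values in $[0,1]$, equal to one on $\mathcal O_X$ and to zero where $\|A-X\|_c\ge\kappa/2$. The weights

$$\pi_\Sigma(A)\equiv\prod_{X\in\Sigma}\theta_X(A)\prod_{X\in\mathcal N\setminus\Sigma}(1-\theta_X(A))\qquad(\Sigma\subset\mathcal N)$$

sum to one. If $A\in\mathcal O_X$, every set of positive weight is small and contains $X$. Summing over the small sets containing $X$, define

$$G^X(A)\equiv\sum_\Sigma\pi_\Sigma(A)Y(\Sigma,X)\qquad(A\in\mathcal O_X).$$

This function is smooth and lies within $1/4$ of $G(X)$. On $\mathcal O_X\cap\mathcal D$ its columns therefore satisfy

$$\|g_j^X\|\ge0.65,\qquad s\,(g_j^X)^Ta_j\ge-\tfrac14-\tfrac14-1.1\,\kappa/4\ge-0.6\quad(s\in\Gamma).\tag{5.1}$$

Suppose $X$ and $X'$ are adjacent, with sign $s$, and let $\Sigma$ be a small set containing both. They lie in the same component, so $Y(\Sigma,X)$ and $sY(\Sigma,X')$ agree up to sign. They differ by less than $5/8$, so they are equal. Hence

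$$G^X=sG^{X'}\quad\text{on }\mathcal O_X\cap\mathcal O_{X'}.\tag{5.2}$$

b. *The forms.* From now on we work in the interior of $\mathcal D$. Let $\omega$ be a smooth $m$-form on $\mathbf R^m$ with integral one, supported in the ball of radius $1/3$ about the origin. Let $\omega_j$ be its pullback by $A\mapsto a_j$. With the product orientation,

$$\int_{\mathcal D}\omega_1\wedge\dots\wedge\omega_n=1.\tag{5.3}$$

For $A\in\mathcal O_X$ and $s\in\Gamma$, consider the homotopy

$$h(A,t)\equiv a_j+ts\,g_j^X(A)\qquad(0\le t\le3).$$

By (5.1), $h(A,3)$ lies outside the support of $\omega$. So does $h(A,t)$ for every $t$ when $\|a_j\|>0.99$, for then

$$\|h(A,t)\|^2\ge0.99^2-(0.6/0.65)^2>1/9.$$

Let $\alpha_j^X$ be the average over $s\in\Gamma$ of $-\int_0^3\iota_{\partial/\partial t}(h^*\omega)\,dt$, where $\iota$ denotes contraction. The homotopy formula gives $d\alpha_j^X=\omega_j$ on $\mathcal O_X$, and $\alpha_j^X$ vanishes where $\|a_j\|>0.99$. By (5.2), $\alpha_j^X=\alpha_j^{X'}$ on $\mathcal O_X\cap\mathcal O_{X'}$ whenever $X$ and $X'$ are adjacent.

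Take a smooth partition of unity $\{\varphi_X\}$ subordinate to the cover, and put

$$\alpha_j\equiv\sum_X\varphi_X\alpha_j^X,\qquad\beta_j\equiv\omega_j-d\alpha_j=-\sum_Xd\varphi_X\wedge\alpha_j^X.$$

c. *The integral.* The forms $\omega_j$ and $\beta_j$ are closed. They vanish, as does $\alpha_j$, where $\|a_j\|>0.99$. Replace the factors $\omega_j$ in (5.3) by $\beta_j$, one at a time. Each replacement changes the integrand by

$$\pm d(\beta_1\wedge\dots\wedge\beta_{j-1}\wedge\alpha_j\wedge\omega_{j+1}\wedge\dots\wedge\omega_n),$$

the derivative of a form with compact support. By Stokes' theorem,

$$\int_{\mathcal D}\beta_1\wedge\dots\wedge\beta_n=1.$$

On the other hand, fix $A$. The set $\{X:A\in\mathcal O_X\}$ is small, so it has $p\le n$ components. At $A$, the forms $\alpha_j^X$ belonging to the $k$th component have a common value $\alpha_j^{(k)}$. If $\psi_k$ is the sum of the $\varphi_X$ over that component, then at $A$

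$$\beta_j=-\sum_{k=1}^pd\psi_k\wedge\alpha_j^{(k)},\qquad\sum_{k=1}^pd\psi_k=0.$$

The one-forms $d\psi_k$ thus span a space of dimension at most $n-1$. Every term of $\beta_1\wedge\dots\wedge\beta_n$ contains $n$ of them, and so vanishes. The integrand is zero everywhere, which is a contradiction. ∎

**THEOREM 5.1.** *Let an $\epsilon$-method with $\epsilon\le1/10$ be given, and let $\kappa>0$.*

1. *There are $n+1$ matrices in $\mathcal D$, pairwise within $\kappa$, whose factors $Q$ are pairwise at least $1/(8n)$ apart, both distances being measured in $\|\cdot\|_c$.*
2. *Let $n\ge2$, and drop the requirement $r_{jj}\ge0$. There are still $n$ matrices in $\mathcal D$, pairwise within $\kappa$ and each with last column $e_1$, such that the last columns of any two of their factors satisfy $\|q_n\pm q_n'\|\ge1/(8n)$ for both signs.*

*Proof.* In an $\epsilon$-factorization we have $\sqrt{0.9}\le\|q_k\|\le\sqrt{1.1}$ and $\|r_j\|\le1.1/\sqrt{0.9}$. Hence

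$$|q_k^Ta_j-r_{kj}|\le\epsilon\|r_j\|+\epsilon\|q_k\|<1/4.$$

For the first assertion, apply Lemma 5.1 with $G=Q$ and $\Gamma=\{1\}$. For the second, fix $a_n=e_1$ and note that $r_{nj}=0$ for $j<n$. Then apply the lemma to the first $n-1$ columns, with $G=(q_n,\dots,q_n)$ and $\Gamma=\{1,-1\}$. ∎

The second assertion shows that sign conventions and data near $A=0$ together account for at most one of the $n+1$ alternatives.

The theorem applies directly to programs. Suppose a deterministic program returns a $(1/20)$-factorization of every floating point matrix in $\mathcal D$, and that chopping changes no column by more than $1/20$. Precede the program by chopping, and take $\kappa$ less than the smallest spacing of the floating point numbers. We obtain $n+1$ floating point inputs, differing by at most one unit in the last place of each element, whose computed factors are pairwise at least $1/(8n)$ apart.

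## 6. Processes Which Append Columns

We now examine how tightly the answers can be grouped. Say that a method *fixes its first column* if $q_1$ depends only on $a_1$. This is true of the procedure *QRfactor* of [4], and it remains true however the reorthogonalization and restarting within each column are changed.

**THEOREM 6.1.** *Let an $\epsilon$-method be given, with $0<\delta\le\epsilon\le1/25$. Let $l$ and $k$ be positive integers with $2l^k<m$, and put*

$$\theta\equiv\frac{m-1}{m-1-l^k}\in(1,2],\qquad\eta\equiv\left(\frac{\delta}{30\epsilon}\right)^{\theta/k}.$$

*Suppose that either*

1. *$k=1$; or*
2. *$n\ge2$, $\delta\ge500\epsilon^{3/2}$, and the method fixes its first column.*

*Then there are $A,A_0,\dots,A_l\in\mathcal D$ with*

$$\|A_i-A\|_F\le\delta,\qquad\|Q(A_i)-Q(A_j)\|_c\ge\eta/15\quad(i\ne j).$$

*Proof.* We find $l+1$ values of $q_1$ which are separated at some scale, and then use the second column to magnify that scale.

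a. *The first column.* Put $d\equiv m-1$, and write vectors of $\mathbf R^m$ as pairs in $\mathbf R\times\mathbf R^d$. For $\|x\|\le2$, apply the method with $a_1=10\epsilon(1,x)$ and the other columns zero. Then

$$r_{11}q_1=10\epsilon(1+\xi,\,x+e),\qquad\|(\xi,e)\|\le1/10.$$

So $q_1$ is a multiple of a vector $(1,f(x))$, where

$$\|f(x)-x\|=\|e-\xi x\|/(1+\xi)\le\sqrt5/9<1/4.$$

Put $\kappa\equiv\delta/(10\epsilon)\le1/10$. For $\|x\|\le1$, the set

$$\mathcal Y(x)\equiv\{f(x'):\|x'-x\|\le\kappa\}$$

lies within $1/2$ of $x$. We claim that some $\mathcal Y(x)$ cannot be covered by $p\equiv l^k$ balls of radius $\eta^k/2$.

Suppose otherwise. To avoid questions of measurability, let $f_0(x)$ be the value of $f$ at the first nearest point of a finite ordered $\kappa/2$-net of the ball $\|x\|\le2$. Let $\bar f(x)$ be the average of $f_0$ over the ball of radius $\kappa/2$ about $x$. On the unit ball $\bar f$ is Lipschitz continuous and $\|\bar f(x)-x\|\le1/2$. By Brouwer's theorem, its image contains the ball of radius $1/2$ about the origin. Its Jacobian $J$ must therefore satisfy $|\det J|\ge2^{-d}$ on a set of positive measure.

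For almost every $x$,

$$J=\frac{2d}{\kappa}\int\bigl(f_0(x+\kappa u/2)-x\bigr)u^T\,du,$$

where $du$ is normalized measure on the unit sphere. The values of $f_0$ in this integral belong to $\mathcal Y(x)$. Let $P$ be an orthogonal projector of rank $p$ whose range contains $c-x$ for every center $c$ of the covering balls. The coordinates of $\sqrt d\,u$ are orthonormal functions, so Bessel's inequality gives

$$\|PJ\|_F\le\sqrt d/\kappa,\qquad\|(I-P)J\|_F\le\eta^k\sqrt d/\kappa.$$

Thus $(P+\eta^{-k}(I-P))J$ has squared Frobenius norm at most $2d/\kappa^2$. By the inequality of the arithmetic and geometric means, and since $\eta^{k(d-p)}=(\kappa/3)^d$,

$$|\det J|\le\eta^{k(d-p)}(\sqrt2/\kappa)^d=(\sqrt2/3)^d<2^{-d}.$$

This contradiction proves the claim.

b. *The scale.* Fix $x$ as in the claim. If the part of $\mathcal Y(x)$ in a ball of radius $\tau$ contains no $l+1$ points pairwise at least $\eta\tau$ apart, it is covered by at most $l$ balls of radius $\eta\tau$ centered in $\mathcal Y(x)$. Start from the ball of radius $1/2$ about $x$. By the claim, this subdivision cannot be carried through $k$ levels.

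Hence there are a center $c$, a radius $\tau$ with $\eta^{k-1}/2\le\tau\le1/2$, and points $y_i=f(x_i)$, $0\le i\le l$, such that

$$\|x_i-x\|\le\kappa,\qquad\|y_i-c\|\le\tau,\qquad\|y_i-y_j\|\ge\eta\tau\quad(i\ne j).$$

The center and these points have length at most $3/2$. Give $A$ and $A_i$ the first columns $10\epsilon(1,x)$ and $10\epsilon(1,x_i)$. Their remaining columns will agree, so that $\|A_i-A\|_F\le\delta$.

If $k=1$, leave the remaining columns zero. Here $\tau=1/2$, and the sine of the angle between $(1,y_i)$ and $(1,y_j)$ is at least

$$\frac{\|y_i-y_j\|}{\|(1,y_i)\|\,\|(1,y_j)\|}\ge\frac{2\eta}{13}.$$

Since $\|q_1\|\ge0.9$, the first case follows.

c. *The second column.* In the second case, choose a unit vector $u$ orthogonal to all the differences $y_i-y_j$, which is possible since $l<d$. Put $z\equiv c+2\tau u$, so that $\|z\|\le5/2$. Give every matrix the second column $(1,z)/3$, and let any further columns be zero. The vectors $q_1$ are unchanged, because the method fixes its first column.

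Let $\Pi_i$ be the plane spanned by the first two columns of $Q(A_i)$. It contains $(1,y_i)$ and a vector within $3\epsilon$ of $(1,z)$. The hypotheses imply $\epsilon\le500^{-2}$, so on scaling that vector we obtain $(1,z_i)\in\Pi_i$ with $\|z_i-z\|\le9\epsilon$. Moreover

$$\eta\tau\ge\tfrac12\eta^k\ge\tfrac12\left(\frac{\delta}{30\epsilon}\right)^2\ge90\epsilon,$$

and hence $\|z_i-z\|\le\eta\tau/10$.

Fix $i\ne j$. The vector $z_j-y_j$ is within $1.1\tau$ of $2\tau u$, so the sine of its angle with $u$ is at most $0.55$. As $y_j-y_i$ is orthogonal to $u$, there is a unit vector $w$ with

$$w^T(z_j-y_j)=0,\qquad w^T(y_j-y_i)\ge0.8\eta\tau.$$

The vector $v\equiv(-w^Ty_j,\,w)$ is orthogonal to $\Pi_j$, and $\|v\|\le1.81$. The vector $b\equiv(0,\,z_i-y_i)$ lies in $\Pi_i$, and $\|b\|\le3.1\tau$. Their inner product is

$$v^Tb=w^T(z_i-z_j)+w^T(y_j-y_i)\ge0.6\eta\tau.$$

So the distance from $b$ to $\Pi_j$ is at least $0.33\eta\tau$.

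But $b$ is a combination of the first two columns of $Q(A_i)$, with coefficients whose moduli sum to at most $1.5\|b\|$. Using the same coefficients with $Q(A_j)$ shows that this distance is at most $4.65\tau\|Q(A_i)-Q(A_j)\|_c$. Since $0.33/4.65>1/15$, the proof is complete. ∎

To compare this with Theorem 4.1, take $l=n+1$. The $n+2$ factors just constructed cannot be covered by $n+1$ balls of radius less than $\eta/30$.

The first case applies to every method, and $\theta\to1$ as $m\to\infty$. The first power of $\delta/\epsilon$ in Theorem 4.1 therefore cannot be improved in a bound independent of $m$.

For a method which fixes its first column, with $n\ge2$ and $m>2(n+1)^3$, we may take $k=3$. The radius must then be at least $\frac1{30}\bigl(\delta/(30\epsilon)\bigr)^{2/3}$. Taking $\delta=500\epsilon^{3/2}$ and letting $\epsilon\to0$ rules out any bound proportional to $\delta/\epsilon$. If instead $\delta$ and $\epsilon$ are held fixed within the hypotheses and $m$ grows, both $l$ and $k$ may grow. Such a method then has arbitrarily many answers separated by nearly $1/15$, while the count and the radius in Theorem 4.1 do not depend on $m$.

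We do not claim that the factor $n^3$ in Theorem 4.1 or the separation $1/(8n)$ in Theorem 5.1 is best possible, and we report no numerical experiments. It also remains open whether $n+1$ alternatives can be maintained in $O(mn)$ operations under a general modification of rank one.
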